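# Complex Languages Are Translatable: A Worst-Case Theory of Unsupervised Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a language be translated without parallel data, using only a prior that scores the plausibility of translations? Existing guarantees assume that no wrong translator looks plausible, and verify this for randomly generated languages. They suggest that every sufficiently complex language should be translatable. We prove a form of this statement for all languages, with no random model and no assumption about ambiguities.

We show that there is essentially one obstruction. A *template system* is a partition of sentences, described by a short program, such that the source language is roughly uniform within each cell. Our (inefficient) algorithm gives each sentence a list that is likely to contain its true translation. Up to a factor polynomial in the sentence length and the domain gap, the list is no larger than the sentence's cell in some template system. Conversely, for every template system, some prior and translator family force lists about as large as its cells. The number of samples is linear in the size of the translator, as in supervised translation.

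In particular, if modeling the source language takes $M$ bits, far more than a translator does, then about $\log M$ bits of a typical sentence can be translated.

## 1 Introduction

Anonymous [2022] proposed a framework for translating sources, such as whale communication, for which no parallel text exists. The learner has source samples, a family of candidate translators, and a prior over translations. Their theorem finds an accurate translator provided there are *no plausible ambiguities*, meaning that every inaccurate translator often produces implausible text.

This condition is close to the desired conclusion, and it is fragile. It fails as soon as a translator can exchange two common, interchangeable words. That paper and its full version [Goldwasser et al., 2023] establish it for languages drawn at random, and read their results as evidence for a broader thesis: a language should be translatable when it is much more complex than the translator. The thesis is appealing because language models are much larger than translation models. A real language, however, does not come with the independent randomness that those proofs use.

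We prove a version of the thesis for every language. Since some ambiguity may be unavoidable, the translator outputs a list of candidates, and the question becomes how long the list must be. We answer it up to polynomial changes in the parameters.

- *Everything but the templates can be translated.* For any source language, any family of lossless translators and any prior with a bounded domain gap, the translation can be narrowed down to about as many candidates as there are sentences in a template (Thm. 3.3).
- *Templates cannot be resolved.* Every template system of every source language gives a matching lower bound (Thm. 3.4).

The main message is that **the difficulty of generating a language is a resource for translating it**. Large templates would let a small model imitate the language, so a language that has no small model has short lists (Corollaries 3.5 and 3.6). The learner never has to learn that large model. Its sample size depends only on the translator family and the accuracy. To our knowledge, these are the first guarantees that derive translatability from complexity alone. Related work is discussed in Appendix A.

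**On tractability and scope.** As in the original framework, translators are lossless, the family contains the ground truth, and running time is ignored. Complexity means description length. Our losses are polynomial in the domain gap measured as a likelihood ratio, and hence exponential in the gap measured in bits. The results are therefore informative when the gap in bits is at most a small multiple of the logarithm of the language's description length. They complement the sharper bounds known for particular random models and do not imply them.

## 2 A framework for list translation

Sentences are bit strings, $\mathcal X=\mathcal Y=\{0,1\}^n$. The *source language* is a distribution $\mu$ on $\mathcal X$, and the *prior* is a distribution $\rho$ on $\mathcal Y$. The translators $\{f_\theta\}_{\theta\in\Theta}$ are permutations; any lossless translator becomes one after padding and extension. The ground truth is $f_t$ for an unknown $t\in\Theta$.

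The learner knows $\rho$ and the family, and receives iid samples from $\mu$. It outputs a *list translator* $\Lambda$, which assigns a set $\Lambda(x)\subseteq\mathcal Y$ to every $x$. We measure a list by its length $|\Lambda(x)|$ and by its prior mass $\rho(\Lambda(x))$. A correct list of prior mass $2^{-b}$ conveys $b$ bits about the translation, relative to the prior.

A finite object, such as a set, a partition or a rational-valued distribution, is *$C$-simple* if a fixed universal machine prints it from a program of at most $C$ bits. A translator family has *size* $s\ge1$ if $|\Theta|\le 2^s$ and the table of all its translators is $s$-simple. The example to keep in mind is a network architecture with $s$ bits of weights.

## 3 Necessary and sufficient conditions for translatability

Our only condition is that the prior rarely underestimates a true translation by more than a factor $\Delta$.

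**Condition 3.1** (Bounded domain gap). *For $\Delta\ge 1$ and $\delta\ge 0$,*
$$\Pr_{x\sim\mu}\big[\mu(x)>\Delta\,\rho(f_t(x))\big]\le\delta .$$

Neither distribution needs to be uniform. The prior may put most of its mass on topics that the source never mentions, and it may miss a $\delta$ fraction of the source entirely.

For a partition $\mathcal B$ of $\mathcal X$, let $B(x)$ denote the cell containing $x$.

**Definition 3.2** (Templates). *A sentence $x$ is $D$-flat in $\mathcal B$ if*
$$\mu(x)\le D\cdot\frac{\mu(B(x))}{|B(x)|}.$$
*The partition $\mathcal B$ is a $(C,D,\epsilon)$-template system for $\mu$ if it is $C$-simple and $x\sim\mu$ is $D$-flat with probability at least $1-\epsilon$.*

Once the template is known, filling it in at random predicts the sentence to within $\log D$ bits of optimal. The probabilities of the templates themselves may be arbitrarily complex. Every language has the template system of singletons.

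Our algorithm, TRAWL, discards translators that score much worse than a rival. It then reweights the survivors so that the lists they jointly propose are good for each of them.

**Theorem 3.3.** *There is an absolute constant $c\ge1$ with the following property. Let $\Delta\ge1$ and $1/\epsilon\ge2$ be integers, and put $\delta=\epsilon^3/2^{16}$ and $D=(\Delta n/\epsilon)^c$. Suppose that the translator family has size $s$ and Cond. 3.1 holds. Given*
$$O\!\left(\frac{s+\log(1/\epsilon)}{\epsilon^3}\right)$$
*iid samples from $\mu$, TRAWL outputs a list translator $\Lambda$ such that:*

*(a) $f_t(x)\in\Lambda(x)$ with probability at least $1-\epsilon$ over the run and a fresh $x\sim\mu$.*

*(b) With probability at least $1-\epsilon$ over the run, there is a $Ds$-simple partition $\mathcal B$ such that, with probability at least $1-\epsilon$ over $x\sim\mu$,*
$$x\text{ is $D$-flat in }\mathcal B,\qquad |\Lambda(x)|\le D\,|B(x)|,\qquad \rho(\Lambda(x))\le D\,\mu(B(x)). \tag{1}$$

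In particular, $\mathcal B$ is a $(Ds,D,\epsilon)$-template system. It appears only in the analysis, and TRAWL needs no knowledge of how complex the source is. The next theorem is the converse.

**Theorem 3.4.** *Let $\mathcal B$ be an $(s,\Delta,\delta)$-template system for any source language $\mu$. There are a prior and a translator family of size $O(s+n)$ such that Cond. 3.1 holds for every $t\in\Theta$. Moreover, for uniformly random $t$ and $x\sim\mu$, every learner, even one that knows $\mu$, satisfies*
$$\Pr\big[f_t(x)\in\Lambda(x)\ \text{ and }\ |\Lambda(x)|\le\epsilon|B(x)|\big]\le2\epsilon\qquad\text{for all }\epsilon>0 .$$

Together, the two theorems characterize how well a given source language can be translated, in the worst case over priors and families with given parameters.

We now give two ways to rule out large templates. Both corollaries hold in the setting of Thm. 3.3, on the event in part (b), with $c'$ a sufficiently large absolute constant.

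**Corollary 3.5** (The source is hard to model). *Let $M\ge c'Ds$. Suppose that every $M$-simple distribution $g$ satisfies $\Pr_{x\sim\mu}[g(x)\ge\mu(x)/(2D)]\le\epsilon$. Then, with probability at least $1-2\epsilon$ over $x\sim\mu$,*
$$\rho(\Lambda(x))\le \frac{c'D\,(n+\log M)}{M}.$$

Thus $\log M-O(\log D+\log\log M)$ bits of a typical sentence are translated, from a number of samples that does not grow with $M$.

**Corollary 3.6** (Plausible text is hard to generate). *Let $P\subseteq\mathcal Y$ contain $f_t(x)$ with probability at least $1-\epsilon$. Suppose that every $c'Ds$-simple set $S$ with $|S|>L$ has $|S\cap P|<|S|/(2D)$. Then $|\Lambda(x)|\le DL$ with probability at least $1-4\epsilon$ over $x\sim\mu$.*

One may take $P$ to be the sentences whose prior probability exceeds a threshold. The complexity hypothesis then concerns the target language alone. It says that a small program with many different outputs mostly writes nonsense.

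Thm. 3.3 is proved in Appendices C and D, and the remaining statements in Appendix E.

## 4 Knowledge-base languages

The number of translated bits can far exceed the logarithm of the language's description length. Let $n=rw$, and read a sentence as $r$ *statements* of $w$ bits each. A *knowledge base* $F\subseteq\{0,1\}^w$ contains each statement independently with probability $q$. The plausible sentences are $P=F^r$.

**Proposition 4.1.** *If $q\le1/(24Dr)$, then with probability at least $1-2^{-s}$ over $F$, the set $P$ satisfies the hypothesis of Corollary 3.6 on simple sets, with $L=(O(D^4s))^r$.*

The source, the prior and the translator family may all be chosen after $F$. A source that is uniform on $f_t^{-1}(P)$ has $r\log|F|$ bits of entropy, of which only $O(r\log(Ds))$ remain untranslated. This is a vanishing fraction when $Ds=|F|^{o(1)}$. Yet under the uniform prior on $P$, the no-plausible-ambiguities condition fails as soon as translators can reorder statements.

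## A Related work

**Unsupervised translation.** The framework, and the idea that a translator needs less knowledge than a language model, are due to Anonymous [2022] and Goldwasser et al. [2023]. They analyze random sub-trees, random knowledge graphs, and languages from which a random set of sentences has been deleted. Yang et al. [2026] give sufficient conditions for unsupervised speech recognition, and Syrota et al. [2026] identify alignments under a symmetry-breaking condition.

Galanti et al. [2018] bound the number of minimal-complexity maps between two domains in terms of the number of simple density-preserving maps. They predict, with experimental support, that the latter are rare. We show what a language must look like if its simple ambiguities are abundant, even when they preserve density only loosely.

**Ciphers and sufficient statistics.** Shannon [1949] showed that a *pure* cipher, whose transformations form a coset of a group, divides messages into residue classes. Templates play the same role without any algebraic structure, and our main task is to show that they have a short description. Splitting a sentence into a template and a uniform filling resembles Kolmogorov's sufficient statistics [Vereshchagin and Vitányi, 2004]. Covering arguments like the one in Appendix D.3 are standard in that area.

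**Sumsets.** The closest mathematical result we know is by Alon and Pham [2025]. If $|A+A|\le K|A|$ in a finite abelian group $G$, then $A+A$ contains a set of size $\Omega(|A|)$ from a fixed collection of $\exp(O(K^2\log^2|G|))$ sets. They prove this by sampling Fourier characters. Our Thm. C.2 has a similar flavor, for arbitrary permutations and non-uniform distributions, where Fourier analysis is unavailable.

**Borrowed techniques.** TRAWL combines a tournament [Devroye and Lugosi, 2001] with multiplicative weights [Littlestone and Warmuth, 1994]. The analysis uses spectral sampling of permutations in the style of Alon and Roichman [1994], the posterior-replica device from Bayesian inference, and correlated sampling [Broder, 1997, Li and El Gamal, 2018].

## B Notation and basic tools

We write $\log$ for $\log_2$ and $\|\cdot\|$ for the operator norm. For a distribution $Q$ on $\Theta$, let $Q_x$ be the law of $f_\theta(x)$ when $\theta\sim Q$.

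**Floors and lists.** For $p>0$, the *$p$-floor* of a nonnegative vector is the least $u$ such that the entries that are at most $u$ sum to at least $p$. It is $\infty$ if there is no such $u$. In both cases, the entries strictly below the floor sum to less than $p$.

Let $\lambda_Q(x)$ be the $(\epsilon/2)$-floor of $Q_x$, and define
$$\Lambda_Q(x)=\{y: Q_x(y)\ge\lambda_Q(x)\},\qquad W_Q(x)=1/\lambda_Q(x).$$
Then $Q_x(\Lambda_Q(x))>1-\epsilon/2$ and $|\Lambda_Q(x)|\le W_Q(x)$.

**Losslessness.** For any distribution $\pi$ on $\mathcal X$, any permutation $f$ and any $v:\mathcal Y\to[0,\infty)$,
$$\mathbb E_{x\sim\pi}\left[\frac{v(f(x))}{\pi(x)}\right]\le\sum_y v(y). \tag{2}$$

**Lemma B.1.** *Let $\hat Q$ be the empirical distribution of $k$ iid samples from $Q$, and let $A(x,y)=\hat Q_x(y)-Q_x(y)$. Then $\mathbb E\|A\|^2\le32(n+2)/k$.*

*Proof.* We use the matrix Hoeffding inequality [Tropp, 2012, Theorem 1.3]. For independent, mean-zero, symmetric $d\times d$ matrices $Z_1,\dots,Z_k$ of norm at most $b$, it gives
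$$\Pr\Big[\lambda_{\max}\Big(\sum_j Z_j\Big)\ge u\Big]\le d\,e^{-u^2/(8kb^2)}.$$
The matrix $kA$ is a sum of $k$ independent centered permutation matrices, each of norm at most 2. Applying the inequality to their symmetric dilations gives $\Pr[\|A\|^2\ge u]\le\min\{1,2^{n+1}e^{-ku/32}\}$. Now integrate over $u$. □

## C Condition 3.1 implies translatability up to templates

### C.1 Intuition via an example

Suppose that each whale sentence names a kind of prey, a location and a headcount. Which prey lives where is intricate knowledge, while all headcounts are about equally likely. A small translator can scramble the headcounts unnoticed. The templates are then the sets of sentences that share a prey and a location.

In general, one would like the templates to be the orbits of the plausible ambiguities. There are two obstacles. First, the plausible translators may form an arbitrary subset of $\Theta$, which can take $2^s$ bits to describe. Second, when there is a domain gap, ambiguities cannot be composed, because translating a plausible sentence backwards usually leaves the source language.

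We get around both by imagining an observer who does not know the languages and is shown only $k$ plausible translators. Given a source sentence, the observer knows $k$ plausible translations of it. We prove that the observer can also sample a translation that is both plausible and as spread out as the output of an *unseen* plausible translator, although there may be exponentially many such outputs. Grouping the sentences that receive the same sample gives the templates.

### C.2 Formal statement and analysis

**Algorithm C.1** (TRAWL). *The inputs are $\rho$, the family, $\Delta$, $\epsilon$, and $2m$ source samples, where $m=\lceil2(s+4+\log(1/\epsilon))/\delta\rceil$.*

1. *Say that $\theta'$ beats $\theta$ at $x$ if $\rho(f_{\theta'}(x))>(\Delta/\delta)\rho(f_\theta(x))$. Discard $\theta$ if some $\theta'$ beats it at more than $4\delta m$ of the first $m$ samples. Let $V$ be the set of survivors, or $\Theta$ if there are none.*
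2. *Give each $\theta\in V$ weight 1, and let $x_1,\dots,x_m$ be the remaining samples. For $i=1,\dots,m$, let $Q_i$ be proportional to the current weights, and then double the weight of every $\theta$ with $f_\theta(x_i)\notin\Lambda_{Q_i}(x_i)$.*
3. *Output $\Lambda_{Q_i}$ for a uniformly random $i\in[m]$.*

The analysis rests on a structure theorem. Fix
$$\Gamma=\frac{\Delta^2}{\delta},\qquad \eta=16\delta=\frac{\epsilon^3}{2^{12}},\qquad \xi=\frac{\epsilon^2}{128},\qquad k=\frac{2^{12}(n+2)\Gamma^2}{\eta^3},\qquad D_0=\frac{64\,\Gamma^2n^2}{\xi^5}.$$
An *instance* is a triple $I=(\mu,\rho,Q)$ of distributions on $\mathcal X$, $\mathcal Y$ and $\Theta$ such that
$$\Pr_{x\sim\mu,\ \theta\sim Q}\big[\mu(x)>\Gamma\rho(f_\theta(x))\big]\le\eta. \tag{3}$$
A partition *serves* $I$ if, with probability at least $1-\epsilon/2$ over $x\sim\mu$,
$$\mu(x)\,|B(x)|\le D_0\,\mu(B(x))\qquad\text{and}\qquad W_Q(x)\le D_0\,|B(x)|. \tag{4}$$

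**Theorem C.2** (Structure theorem). *For every family of size $s$, there is a collection of $O(4^n2^{ks})$ partitions such that every instance is served by one of them. Each partition in the collection is $O(ks)$-simple.*

We prove this in Appendix D.

*Proof of Thm. 3.3.* **The tournament.** By (2) and Markov's inequality, every $\theta'$ has $\rho(f_{\theta'}(x))\le\mu(x)/\delta$ with probability at least $1-\delta$. With Cond. 3.1, this shows that $\theta'$ beats $t$ with probability at most $2\delta$. By Chernoff's bound, $\theta'$ eliminates $t$ with probability at most $e^{-2\delta m/3}$. Likewise, a translator that $t$ beats with probability above $8\delta$ survives with probability at most $e^{-\delta m}$.

Hence, except with probability $2^{s+1}e^{-2\delta m/3}\le\epsilon/8$, we have $t\in V$, and $t$ beats each $\theta\in V$ with probability at most $8\delta$. Assume this from now on. Each $\theta\in V$ then satisfies
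$$\mu(x)\le\Delta\rho(f_t(x))\le\Gamma\rho(f_\theta(x))$$
with probability at least $1-9\delta$. So $(\mu,\rho,Q)$ is an instance for every $Q$ supported on $V$.

**Part (a).** Each round multiplies the total weight by at most $1+\epsilon/2$. If the weight of $t$ is doubled $u$ times, then $2^u\le2^s(1+\epsilon/2)^m$, so $u\le s+3\epsilon m/4$. Since $x_i$ is independent of $Q_i$, the output misses $f_t(x)$ on a fresh $x$ with probability $\mathbb E[u]/m\le7\epsilon/8$. Adding the failure probability of the tournament gives (a).

**Part (b).** Let $\Lambda_Q$ be the output, and let $\mathcal B$ be a partition from Thm. C.2 that serves $(\mu,\rho,Q)$. By (2) and Markov's inequality, $\sum_yQ_x(y)\rho(y)\le2\mu(x)/\epsilon$ with probability at least $1-\epsilon/2$. When this and (4) hold, $x$ is $D_0$-flat, $|\Lambda_Q(x)|\le D_0|B(x)|$, and
$$\rho(\Lambda_Q(x))\le W_Q(x)\sum_yQ_x(y)\rho(y)\le\frac{2D_0}{\epsilon}\,|B(x)|\,\mu(x)\le\frac{2D_0^2}{\epsilon}\,\mu(B(x)).$$
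Both $k$ and $D_0$ are polynomial in $\Delta n/\epsilon\ge2$, so (b) holds for large enough $c$. □

## D Proof of Thm. C.2

We first treat an instance drawn from an arbitrary, finitely supported distribution $\nu$. The distribution is removed in Appendix D.3.

### D.1 A few translators predict a fresh one

Consider the following experiment.

1. Draw $I=(\mu,\rho,Q)\sim\nu$.
2. Given $I$, independently draw $\omega=(\theta_1,\dots,\theta_k)\sim Q^k$, $\theta\sim Q$, $x\sim\mu$, and a uniform $J\in[k]$. Put $y=f_\theta(x)$ and $\hat y=f_{\theta_J}(x)$.
3. With fresh randomness, draw a *replica* $I'=(\mu',\rho',Q')$ from the conditional law of $I$ given $(\omega,x)$.

The following objects are determined by $\nu$ and $\omega$:
$$\bar\mu=\mathbb E[\mu\mid\omega],\qquad\bar\rho=\mathbb E[\rho\mid\omega],\qquad\kappa_x(z)=\Pr[y=z\mid\omega,x],\qquad\sigma(z)=\sum_x\bar\mu(x)\kappa_x(z).$$
Here $x$ ranges over the support of $\bar\mu$. Given $\omega$, the sentence $x$ has law $\bar\mu$ and the translation $y$ has law $\sigma$.

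The key lemma says that $y$ is plausible for the replica, even though the replica was drawn without knowledge of $\theta$.

**Lemma D.1.** *With probability at least $1-4\eta$,*
$$\sigma(y)\le4\bar\mu(x)/\eta\qquad\text{and}\qquad\mu'(x)\le2\Gamma\rho'(y).$$

*Proof.* Let $v=\bar\rho+\sigma$, which has total mass 2. For integer powers of two $a,a',\alpha$, define
$$R_{a,a',\alpha}=\{z:\ a\le\Gamma\rho(z),\ \ a'\le\Gamma\rho'(z),\ \ v(z)\le4\alpha/\eta\}.$$
Let $R(x)$ be this set when $a,a',\alpha$ are $\mu(x),\mu'(x),\bar\mu(x)$ rounded down to powers of two. If $y\in R(x)$, then both claimed inequalities hold.

First we show that $\Pr[\hat y\notin R(x)]\le3\eta$.

- The first constraint fails with probability at most $\eta$, by (3).
- So does the second, because $(I',\omega,x,J)$ has the same law as $(I,\omega,x,J)$.
- If the third fails, then $v(\hat y)/\bar\mu(x)>2/\eta$. Given $(\omega,J)$, this ratio has mean at most 2, by (2) with $\pi=\bar\mu$. So this too has probability at most $\eta$.

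Next we compare $y$ with $\hat y$. Let $A$ be the matrix of Lemma B.1, which depends only on $(I,\omega)$. Then
$$\Pr[\hat y\in R(x)]-\Pr[y\in R(x)]=\mathbb E[Z],\qquad\text{where } Z=(A\mathbf 1_{R(x)})(x).$$
It suffices to prove that $\mathbb E[Z^2]\le\eta^2$.

Let $\nu_\omega$ be the law of $I$ given $\omega$. By Bayes' rule, given $\omega$, the triple $(I,I',x)$ has probability
$$\nu_\omega(I)\,\nu_\omega(I')\,\frac{\mu(x)\mu'(x)}{\bar\mu(x)}.$$
Fix $\omega,I,I'$ and group the sentences $x$ by their rounded values $(a,a',\alpha)$. Within a group, the set $R(x)$ is constant and $\mu(x)\mu'(x)/\bar\mu(x)\le4aa'/\alpha$. Therefore
$$\sum_x\frac{\mu(x)\mu'(x)}{\bar\mu(x)}\,(A\mathbf 1_{R(x)})(x)^2\le\|A\|^2\sum_{a,a',\alpha}\frac{4aa'}{\alpha}\,|R_{a,a',\alpha}|.$$
Now count the contribution of each $z$ to the last sum. Only those $z$ with $\rho(z)>0$ contribute, and they have $v(z)>0$. Summing three geometric series, the contribution is at most
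$$4\cdot2\Gamma\rho(z)\cdot2\Gamma\rho'(z)\cdot\frac{8}{\eta\,v(z)}=\frac{128\,\Gamma^2}{\eta}\cdot\frac{\rho(z)\rho'(z)}{v(z)}.$$
Averaging over $I'\sim\nu_\omega$ leaves $A$ and $v$ unchanged, and replaces $\rho'(z)$ by $\bar\rho(z)\le v(z)$. Summing over $z$ and then averaging over $(I,\omega)$ gives
$$\mathbb E[Z^2]\le\frac{128\,\Gamma^2}{\eta}\,\mathbb E\|A\|^2\le\frac{2^{12}(n+2)\Gamma^2}{\eta k}=\eta^2. \qquad\square$$

### D.2 Building the templates

**Lemma D.2.** *There are partitions $\mathcal B_\omega$, indexed by $\omega\in\Theta^k$, such that $\Pr[\mathcal B_\omega\text{ serves }I]\ge1/2$.*

*Proof.* Fix $\omega$ of positive probability. For $x$ in the support of $\bar\mu$, let
$$S_x=\{z:\ \kappa_x(z)>0,\ \ \sigma(z)\le4\bar\mu(x)/\eta\},$$
and let $\lambda(x)$ be the $\xi$-floor of $\kappa_x$ restricted to $S_x$. Call $x$ *active* if $\lambda(x)<\infty$. For active $x$, the set $T_x=\{z\in S_x:\kappa_x(z)\le\lambda(x)\}$ satisfies $\kappa_x(T_x)\ge\xi$.

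Draw iid exponential variables $(E_z)_{z\in\mathcal Y}$ of mean 1, independently of the experiment. Give each active $x$ the *anchor*
$$h(x)=\arg\min_{z\in T_x}E_z/\kappa_x(z).$$
The minimum value is exponential with rate $\kappa_x(T_x)$, and for $z\in T_x$,
$$\Pr_E[h(x)=z]=\frac{\kappa_x(z)}{\kappa_x(T_x)}\le\frac{\kappa_x(z)}{\xi}. \tag{5}$$
In $\mathcal B_\omega$, the active sentences with a common anchor form a cell, and all other sentences are singletons. We bound the probabilities of five bad events over $(I,\omega,x)$ and the variables $E_z$.

**Event 1: $\xi\lambda(x)>\lambda_Q(x)$.** This includes the case that $x$ is inactive. The fresh translation $y$ satisfies
$$\Pr[y\notin S_x]\le4\eta,\qquad\Pr[y\in S_x,\ \kappa_x(y)<\lambda(x)]\le\xi,\qquad\Pr[Q_x(y)<\xi\kappa_x(y)]\le\xi.$$
The first bound is Lemma D.1. The second holds by the definition of the floor, since $y\sim\kappa_x$ given $(\omega,x)$. The third holds since $y\sim Q_x$ given $(I,\omega,x)$, and $\kappa_x$ has total mass 1.

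So $\Pr[Q_x(y)<\xi\lambda(x)]\le4\eta+2\xi$. On the other hand, given $(I,\omega,x)$, we have $Q_x(y)\le\lambda_Q(x)$ with probability at least $\epsilon/2$. Event 1 therefore has probability at most $2(4\eta+2\xi)/\epsilon$.

**Event 2: $x$ is active and $\mu(x)>2\Gamma\rho(h(x))$.** By (5), its probability is at most
$$\frac1\xi\,\mathbb E\sum_z\kappa_x(z)\,\mathbf 1[\mu(x)>2\Gamma\rho(z)]=\frac1\xi\Pr[\mu'(x)>2\Gamma\rho'(y)]\le\frac{4\eta}{\xi}.$$
The equality holds because, given $(\omega,x)$, the replica has the law of $I$ and is independent of $y\sim\kappa_x$. The inequality is Lemma D.1.

**Event 3: $x$ is active and $\rho(h(x))\,|B(x)|>4\mu(B(x))/(\eta\xi^2)$.** Let $g(x)=\rho(h(x))$ for active $x$, and $g(x)=0$ otherwise. Since $g$ is constant on cells,
$$\mathbb E_{x\sim\mu}\left[\frac{g(x)\,|B(x)|}{\mu(B(x))}\right]\le\sum_xg(x).$$
For $z\in T_x$ we have $\sigma(z)>0$ and $1\le4\bar\mu(x)/(\eta\sigma(z))$. Hence, for fixed $(I,\omega)$, inequality (5) gives
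$$\mathbb E_E\sum_xg(x)\le\sum_{z:\sigma(z)>0}\rho(z)\sum_x\frac{\kappa_x(z)}{\xi}\cdot\frac{4\bar\mu(x)}{\eta\,\sigma(z)}\le\frac4{\eta\xi}.$$
By Markov's inequality, Event 3 has probability at most $\xi$.

**Event 4: $x$ is active and $E_{h(x)}>\lambda(x)/\xi^2$.** Since $\kappa_x(h(x))\le\lambda(x)$, this requires the minimum that defines $h(x)$ to exceed $1/\xi^2$. That minimum has mean at most $1/\xi$, so the probability is at most $\xi$.

**Event 5: $x$ is active, Event 2 does not occur, and $|B(x)|\,E_{h(x)}\le\beta$,** where $\beta=(\xi/(8\Gamma n))^2$. The cell anchored at $z$ contributes at most $\min\{2^n,\beta/E_z\}$ such sentences, each of $\mu$-mass at most $2\Gamma\rho(z)$. Splitting the integral at $\beta2^{-n}$ and at 1 gives
$$\mathbb E\min\{2^n,\beta/E_z\}\le\beta\big(2+\ln(2^n/\beta)\big)\le11\beta\Gamma n/\xi,$$
where the last step uses $2\ln u\le u$. Summing over $z$, Event 5 has probability at most $22\beta\Gamma^2n/\xi\le\xi$.

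**Conclusion.** Suppose that none of the five events occurs. Then $x$ is active. Excluding Events 2 and 3, and using $\eta\ge\xi^3$,
$$\mu(x)\,|B(x)|\le\frac{8\Gamma}{\eta\xi^2}\,\mu(B(x))\le D_0\,\mu(B(x)).$$
Excluding Events 5, 4 and 1 in turn,
$$|B(x)|>\frac{\beta}{E_{h(x)}}\ge\frac{\beta\xi^2}{\lambda(x)}\ge\beta\xi^3\,W_Q(x)=\frac{W_Q(x)}{D_0}.$$
So (4) holds. Since $4\eta\le\xi$, the total failure probability is at most
$$\frac{2(4\eta+2\xi)}{\epsilon}+\frac{4\eta}{\xi}+3\xi\le\frac{6\epsilon}{128}+\frac{\epsilon}{8}+\frac{3\epsilon}{128}<\frac\epsilon4.$$
Fix values of the $E_z$ for which the failure probability is at most $\epsilon/4$. Given $(I,\omega)$, the sentence $x$ has law $\mu$. By Markov's inequality, with probability at least $1/2$ over $(I,\omega)$, the sentences violating (4) have $\mu$-mass at most $\epsilon/2$. □

### D.3 From random instances to all instances

*Proof of Thm. C.2.* Say that two instances have the same *type* if exactly the same partitions serve them. Put $N=2^n$. The type is determined by the following data:

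- the signs of the affine functions $\mu\mapsto\mu(G)-(1-\epsilon/2)$ and $\mu\mapsto\mu(x)|G|-D_0\mu(G)$, for $G\subseteq\mathcal X$ and $x\in\mathcal X$;
- the truth values of $W_Q(x)\le D_0j$, for $x\in\mathcal X$ and $j\in[N]$.

There are $H\le(N+1)2^N$ affine functions. By the standard bound on the faces of a hyperplane arrangement, they have at most $\sum_{i\le N}2^i\binom Hi\le(2H+1)^N$ sign patterns on $\mathbb R^N$. So there are $2^{O(N^2)}$ types.

Choose one instance of each type, and let $\nu$ be uniform on them. By Lemma D.2, a set of at most $|\Theta|^k$ partitions serves at least half of these instances. Remove the served instances and repeat. After $O(N^2)$ rounds, we have $O(4^n2^{ks})$ partitions that together serve every instance.

It remains to bound description lengths. For a given collection of partitions, the statement "every instance is served by a member of the collection" is a first-order sentence over the ordered field of reals. It has rational coefficients and can be written down from the table of the family, $\Delta$ and $\epsilon$. Such sentences are decidable [Tarski, 1951]. A program can therefore search for the lexicographically first valid collection of minimum size. A member of that collection is specified by the family's program, the integers $\Delta$ and $1/\epsilon$, and an index of $ks+2n+O(1)$ bits. This is $O(ks)$ bits in total. □

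Whether the dependence of this description length on $\Delta$ can be made polylogarithmic remains open.

## E The converse and the consequences

*Proof of Thm. 3.4.* Let $\rho(y)=\mu(B(y))/|B(y)|$. For $\theta\in\{0,\dots,2^n-1\}$, let $f_\theta$ rotate every cell by $\theta$ places in lexicographic order. This family has size $O(s+n)$. Since $\rho(f_\theta(x))=\rho(x)$, flatness gives Cond. 3.1 for every $t$.

Neither $\mu$ nor $\rho$ depends on $t$, so $(\Lambda,x)$ is independent of $t$. For all $x$ and $y$,
$$\Pr_t[f_t(x)=y]\le2^{-n}\big\lceil2^n/|B(x)|\big\rceil\le2/|B(x)|.$$
A list of length at most $\epsilon|B(x)|$ therefore contains $f_t(x)$ with probability at most $2\epsilon$. □

*Proof of Corollary 3.5.* Let $R=M/(c'(n+\log M))$, and call a cell *heavy* if its $\mu$-mass is at least $1/R$. There are at most $R$ heavy cells. Round the mass of each heavy cell down to a power of two, spread it uniformly over the cell, and put any remaining mass on $0^n$. Call the resulting distribution $g$.

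The distribution $g$ is specified by the partition, together with one member and one exponent for each heavy cell. This takes $O(Ds+R(n+\log M))$ bits, which is at most $M$ for large enough $c'$.

Every $D$-flat $x$ in a heavy cell has $g(x)\ge\mu(x)/(2D)$, so by hypothesis these sentences have mass at most $\epsilon$. Thus, with probability at least $1-2\epsilon$, the sentence $x$ satisfies (1) and its cell is not heavy. In that case $\rho(\Lambda(x))\le D/R$. □

*Proof of Corollary 3.6.* Call $x$ *good* if it satisfies (1) and $f_t(x)\in P$. The other sentences have mass at most $2\epsilon$. Call a cell *good* if it has positive mass and good sentences carry at least half of it. In every other cell, the good sentences weigh no more than the rest. So with probability at least $1-4\epsilon$, both $x$ and $B(x)$ are good.

In a good cell $B$, each good sentence has mass at most $D\mu(B)/|B|$, so there are at least $|B|/(2D)$ of them. Hence $S=f_t(B)$ satisfies $|S\cap P|\ge|S|/(2D)$. The set $S$ is specified by the partition, one member of $B$, the family and $t$, so it is $c'Ds$-simple. The hypothesis gives $|B|\le L$, and (1) gives $|\Lambda(x)|\le DL$. □

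*Proof of Proposition 4.1.* Put $C=\lceil c'Ds\rceil$, $T=4Dr(2C+r+1)$ and $L=4DT^r$. Since $r\le n\le D$, we have $L=(O(D^4s))^r$.

Fix a set $S$ with $|S|>L$. Let $p_i(u)$ be the fraction of $S$ whose $i$-th statement is $u$, and call $u$ *rare at $i$* if $p_i(u)\le1/T$. At most $T^r<|S|/(4D)$ sentences of $S$ have no rare statement. So if $|S\cap P|\ge|S|/(2D)$, then for some position $i$,
$$\sum_{u\text{ rare at }i}T\,p_i(u)\,\mathbf 1[u\in F]\ge\frac{T}{4Dr}.$$
The summands are independent and lie in $[0,1]$. Their total mean is at most $qT$, which is at most one sixth of the right-hand side. By Chernoff's bound, the displayed event has probability at most $2^{-T/(4Dr)}=2^{-(2C+r+1)}$. A union bound over the $r$ positions and the fewer than $2^{C+1}$ sets that are $C$-simple gives failure probability at most $2^{-C}\le2^{-s}$. □
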